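# Explainable Surrogates: The Price of Tractable Even-if and If-only Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks are regarded as less interpretable than linear and tree-based models because their semifactual and counterfactual explanations are NP-hard to compute. We show that this ranking does not survive changing the model on a small fraction of its users. Over binary features, every network can be compiled, in randomized time polynomial in its size and $1/\varepsilon$, into a surrogate network with expected disagreement at most $\varepsilon$ on any data distribution. With high probability, all semifactuals and counterfactuals of every instance of the surrogate can be listed in polynomial time. Verifying a best explanation under preference rules is then polynomial, whereas we prove it coNP-complete for perceptrons and decision diagrams.

We then determine how much of the certified margin of a Lipschitz model a surrogate must give up. Over binary features, a constant factor suffices. Over $n$ real features with the $\ell_p$ distance, $1\le p\le2$, a factor $O(n^{(p-1)/p^2}/\varepsilon)$ suffices for computing counterfactuals to any inverse-polynomial precision. Assuming indistinguishability obfuscation and injective one-way functions, no polynomial-time compiler achieves a smaller exponent for all Lipschitz programs, even with their code and training data. Throughout, explanations refer to the surrogate and need not be valid for the original model.

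## 1. Introduction

An applicant who receives an automated decision may ask two questions. What is the least I could change to obtain another outcome? What is the most I could change and still obtain this one? The answers are the counterfactual ('if only') and semifactual ('even if') explanations of the decision.

Barceló et al. [2] proposed ranking model classes by the complexity of such questions. They showed that counterfactuals are tractable for perceptrons and free binary decision diagrams (FBDDs), and NP-hard for multilayer perceptrons (MLPs). Alfano et al. [1] proved the same for semifactuals and added user preferences. Both works conclude that networks are strictly less interpretable.

These results concern explaining a given model. An organization that must provide explanations can also deploy another model that makes almost the same decisions.

**Example 1.** A company screens applicants with a network over 1023 binary features. Label the features with the nonzero 10-bit strings, and let an applicant's checksum be the XOR of the labels of the features equal to 1. The company draws two distinct checksum values. It accepts everyone with the first, rejects everyone with the second, and otherwise follows the network.

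Each applicant's decision changes with probability $1/1024$. Any other checksum can be reached by one flip, so all counterfactuals are at distance 1 and can be listed by trying every feature. □

The planted checksum, an idea from the study of backdoors [4], makes explanations tractable. It also makes every decision fragile.

**Example 2.** Suppose that the network's score changes by at most 1 per flip, and that most applicants have a score of absolute value at least 150. Their decisions provably survive any 149 flips. After the change in Example 1, every decision can be reversed by one flip. The company would like tractable explanations while keeping a good part of this margin. □

**Contributions.**

- Over binary features, every MLP has an almost equivalent MLP whose explanations can all be listed in polynomial time. An optimal explanation can also be found under arbitrary feature costs and frozen features (Theorem 1).
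- Verifying best explanations is coNP-complete for perceptrons and FBDDs, for which [1] gives only membership (Theorem 2). On the queries of [1], our surrogates are therefore strictly more interpretable than both classes, unless P = NP.
- Over binary features, a Lipschitz model has such a listable surrogate that keeps a constant fraction of its certified margin. Conversely, tractable counterfactuals yield a tractable Lipschitz score (Theorem 3).
- Over real features, we determine the exponent of the margin loss for $1\le p\le 2$. It is $(p-1)/p^2$, hence $0$ for the $\ell_1$ distance and $1/4$ for the Euclidean distance. The upper bound is unconditional (Theorem 4). The lower bound holds for polynomial-time compilers under a cryptographic assumption (Theorem 5).

| Original model | Tractable on the surrogate | Margin kept |
|---|---|---|
| Any MLP, binary features | listing all explanations; optimizing any costs | none claimed |
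| Lipschitz, binary features | listing all explanations | $\lfloor R/15\rfloor$ |
| Lipschitz in $\ell_p$, real features | counterfactuals to inverse-polynomial precision | $\Omega(\varepsilon R/n^{(p-1)/p^2})$ |

*Table 1: Margin kept for most users whose certified margin is $R$. Under Assumption 1, the last exponent is optimal for polynomial-time compilers.*

## 2. Preliminaries

**Classification models.** A model maps instances, in $\{0,1\}^n$ or $\mathbb R^n$, to $\{0,1\}$. Perceptrons, FBDDs and MLPs are as in [1]. In particular, MLPs have rational weights, ReLU hidden units, and the output function $\mathrm{step}(t)=1$ iff $t\ge0$. On binary inputs they simulate Boolean circuits with polynomial overhead [2]. We use the Hamming distance $d$ on $\{0,1\}^n$ and an $\ell_p$ distance on $\mathbb R^n$.

A *score* is a real function $h$ on instances, given by a program that evaluates it in polynomial time on rational inputs. An MLP without its final step is an example. The score defines the model $\mathrm{step}\circ h$. It is *Lipschitz* if $|h(x)-h(y)|$ is at most the distance between $x$ and $y$. In that case $|h(x)|\ge R$ certifies that no change smaller than $R$ alters the decision [5].

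A *compiler* turns a model $\mathcal M$ into a *surrogate* $\mathcal N$. We say that $\mathcal N$ *keeps $x$ with margin $K$* if $\mathcal N(y)=\mathcal M(x)$ for every $y$ within distance $K$ of $x$.

**Explanations.** A *counterfactual* of $x$ is a nearest instance of the other class. A *semifactual* is a farthest instance of the same class. Their decision problems are called MCR and MCA.

A preference rule [1] has the form $\varphi_1\succ\dots\succ\varphi_k\leftarrow\mathit{body}$, where the $\varphi_i$ are feature literals and the body is a conjunction of literals. Its degree on an instance is 1 if the body is false. Otherwise it is the least $i$ with $\varphi_i$ true, or $\infty$ if there is none. An explanation is *best* if no other explanation has a degree at most as large on every rule and smaller on some rule. The problems cb-MCR and cb-MCA ask whether a given instance is a best counterfactual or a best semifactual.

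**Complexity assumptions.** Only Theorem 5 uses the following.

**Assumption 1.** Injective one-way functions and indistinguishability obfuscation (iO) for circuits exist, both secure against polynomial-size circuits.

An obfuscator maps a circuit to an equivalent circuit, and the obfuscations of two equivalent circuits of equal size are computationally indistinguishable. See [6] for a construction. We use three standard consequences of one-way functions.

- There is a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{4\lambda}$ [7].
- There are puncturable pseudorandom functions [8]. A key punctured at $\iota$ evaluates the function at all other points, and the value at $\iota$ remains pseudorandom given that key.
- If $f$ is one-way and $r,g$ are uniform, then $\langle g,r\rangle \bmod 2$ is indistinguishable from a uniform bit given $(f(r),g)$ [9].

## 3. Explainable Surrogates

In this section and the next, features are binary. Let $\bar x$ be $x$ with all features flipped.

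**Lemma 1.** *If $\mathcal M(\bar x)=\mathcal M(x)$, the only semifactual of $x$ is $\bar x$. Otherwise, the semifactuals of $x$ are the counterfactuals of $\bar x$.*

*Proof.* For every $y$, $d(x,y)=n-d(\bar x,y)$. □

Thus MCA reduces to MCR for every model class. This gives one direction of the reduction left open in [1].

**Theorem 1.** *Given an MLP $\mathcal M$ with $n\ge2$ binary features and $\varepsilon\in(0,1)$, one can construct an MLP $\mathcal N$ in randomized time polynomial in $|\mathcal M|$ and $1/\varepsilon$ such that $\Pr[\mathcal N(x)\ne\mathcal M(x)]\le\varepsilon$ for every $x$. With probability at least $1-2^{-n^2}$, the following tasks take polynomial time on $\mathcal N$ for all queries:*

*(i) listing all counterfactuals and all semifactuals of an instance;*

*(ii) optimizing a rational linear function over the instances of a given class, with any given set of features fixed.*

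Task (ii) includes minimizing or maximizing a personal cost $\sum_i c_i|x_i-y_i|$.

*Proof.* Choose $a$ with $1/\varepsilon\le2^a<2/\varepsilon$, and let $B=\lceil4n^2/\varepsilon\rceil$. Draw a $B$-wise independent function $H:\{0,1\}^n\to\{0,\dots,2^a-1\}$, by truncating a random polynomial of degree less than $B$ over $\mathbb F_{2^{\max(n,a)}}$. Set
$$\mathcal N(x)=\begin{cases}H(x)&\text{if }H(x)\in\{0,1\},\\ \mathcal M(x)&\text{otherwise.}\end{cases}$$
To obtain an MLP, compute the indicators of $H=0$ and $H=1$ by a subnetwork and add them, with large weights of opposite signs, to the final preactivation of $\mathcal M$. The disagreement probability at each $x$ is $2^{-a}\le\varepsilon$.

Call a subset of the cube a *threshold set* if it is cut out by a halfspace. There are at most $2^{n^2}$ threshold sets [10]. Call $H$ *good* if it takes both values 0 and 1 on every threshold set of size $B$. This fails with probability at most
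$$2\cdot2^{n^2}(1-\varepsilon/2)^B\le2^{n^2+1}e^{-2n^2}\le2^{-n^2}.$$
Assume that $H$ is good.

For (ii), order the instances of the given subcube by the linear function, breaking ties lexicographically. Generate the first $B$ of them by Lawler's polynomial-time procedure [11], or all of them if there are fewer. The first $B$ form a threshold set, because fixed features can be enforced by large weights and ties broken by small ones. They therefore contain both classes. The first generated instance of the required class is optimal.

For (i), apply this to the linear function $d(x,\cdot)$. If the counterfactuals are at distance $e$, the ball of radius $e-1$ has fewer than $B$ points. The sphere of radius $e$ then has at most $nB$ points, and we test them all. Lemma 1 gives the semifactuals. □

Once explanations are listed, they can be counted and compared under any set of preference rules. The classical interpretable models do not allow such comparisons in polynomial time, unless P = NP.

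**Theorem 2.** *cb-MCR and cb-MCA are coNP-complete for perceptrons and for FBDDs.*

*Proof.* Membership is shown in [1]. Take a Vertex Cover instance $(V,E,k)$ with $E\ne\emptyset$ and $1\le k\le|V|$. Use features $f_v$ for $v\in V$ and $g_1,\dots,g_k$, and let $x=0$.

For cb-MCA, the model accepts the instances with at most $k$ ones. For cb-MCR, it accepts those with at most $k-1$ ones. Both are perceptrons with quadratic-size FBDDs. In both cases the explanations of $x$ are the instances with exactly $k$ ones.

Use the rules $f_u\succ f_v\succ g_1$ for $uv\in E$, and $g_i\succ\neg g_i\leftarrow g_1$ for $i\ge2$. Let $y$ set exactly $g_1,\dots,g_k$. It has degree 3 on the edge rules and degree 1 on the others.

An explanation that sets $g_1$ and is at least as good as $y$ must equal $y$. An explanation that does not set $g_1$ is at least as good as $y$ iff its vertices cover all edges, and then it is strictly better. Hence $y$ is best iff there is no vertex cover of size at most $k$. □

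Consider the class of networks from Theorem 1 with good $H$. By Markov's inequality, it approximates every MLP on every distribution with error at most $2\varepsilon$. All the queries of [1] are polynomial on this class, while two of them are coNP-complete on perceptrons and FBDDs.

## 4. Margins over Binary Features

We now keep the margin of Example 2. The surrogate has a sequence of switches, each of which counts only when all earlier ones are set. Every counterfactual then lies close to one explicit path.

**Theorem 3.** *Let $h$ be a Lipschitz score on $\{0,1\}^n$, let $R$ be an integer with $15\le R\le n-7$, and let $K=\lfloor R/15\rfloor$. A surrogate $\mathcal N$ can be constructed in randomized polynomial time such that:*

*(i) all counterfactuals and semifactuals of every instance can always be listed in polynomial time, with $O(n^4)$ evaluations of $h$;*

*(ii) each $x$ with $|h(x)|\ge R$ is kept with margin $K$ with probability at least $1-2^{-K}$.*

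*Conversely, a nonconstant model with polynomial-time MCR is defined by a Lipschitz score whose absolute value is the counterfactual distance minus $1/2$.*

*Proof.* Clip $h$ to $[-R,R]$. Choose $m=\lfloor R/7\rfloor+1$ disjoint blocks of seven features. Give each block a checksum in $\mathbb F_2^3$ as in Example 1. Independently for each block, draw two distinct checksum values, called *positive* and *negative*. A block that is not positive becomes positive by exactly one of its single flips, and likewise for negative.

Let $\Lambda(x)$ be the length of the initial run of positive blocks minus the length of the initial run of negative blocks. Define
$$\Gamma(x)=h(x)+7\Lambda(x),\qquad \mathcal N(x)=\mathrm{step}(\Gamma(x)).$$

(i) Suppose $\mathcal N(x)=0$; the other case is symmetric. For $0\le j\le m$, obtain $x^j$ from $x$ by making the first $j$ blocks positive with at most one flip each. Since $7m>R$, we have $\mathcal N(x^m)=1$.

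Let $y$ be a counterfactual of $x$. Put $j=\max(\Lambda(y),0)$ and $e=d(x,y)-d(x,x^j)$.

Consider a block in which $x^j$ flips one feature. Either $y$ agrees with $x^j$ there, or it flips $t\ge2$ features. In the second case the block contributes $t-1$ to $e$, and at most $t+1\le3(t-1)$ to $d(y,x^j)$. Every flip of $y$ outside these blocks contributes 1 to both quantities. Hence $d(y,x^j)\le3e$, and
$$0\le\Gamma(y)\le h(x^j)+3e+7j.$$

Suppose $e\ge2$, and let $j'=\min(m,j+e-1)\ge1$. Then $x^{j'}$ is closer to $x$ than $y$ is. If $j'=m$, it is accepted. Otherwise
$$\Gamma(x^{j'})\ge h(x^j)-(e-1)+7(j+e-1)\ge 6(e-1)-3e\ge0,$$
so it is again accepted. This contradicts the choice of $y$.

Thus $e\le1$, and every counterfactual is within distance 3 of some $x^j$. We test these $O(n^4)$ instances. Lemma 1 gives the semifactuals.

(ii) Suppose $h(x)=-R$; the other case is symmetric. The probability that at least $K$ of the first $2K$ blocks of $x$ are positive is at most $\binom{2K}{K}8^{-K}\le2^{-K}$. If fewer are positive, every $y$ within distance $K$ has $\Lambda(y)<2K$. Then $\Gamma(y)<-R+15K\le0$.

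For the converse, take the counterfactual distance minus $1/2$, with positive sign on class 1 and negative sign on class 0. Adjacent instances of the same class have values differing by at most 1. Adjacent instances of different classes have values $\pm1/2$. □

So over binary features, up to a constant factor and a small error, tractable counterfactuals and tractable Lipschitz scores allow the same margins.

## 5. Margins over Real Features

Non-binary features are proposed as future work in [1]. Farthest instances need not exist in $\mathbb R^n$, so we consider counterfactuals. Fix a rational $p\in[1,2]$, write $\|\cdot\|$ for the $\ell_p$ norm, and put
$$\alpha=\frac{p-1}{p^2}.$$

**Definition 1 (Explainer).** Fix a scale $R>0$. An *explainer* receives a description of $\mathcal N$, a rational instance $x$, a class $c$, and $\eta\in(0,1)$. With probability at least $1-\eta$, it returns $y$ with
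$$\mathcal N(y)=c\quad\text{and}\quad\|x-y\|\le\mathrm{dist}(x,\mathcal N^{-1}(c))+\eta R.$$
It runs in time polynomial in its input length and $1/\eta$.

### Upper bound

**Theorem 4.** *There is $c_p>0$ such that the following holds. Given a Lipschitz score $h$ on $\mathbb R^n$, $R>0$ and $\varepsilon\in(0,1)$, one can construct in randomized polynomial time a surrogate that has an explainer. It keeps each $x$ with $|h(x)|\ge R$ with margin $c_p\varepsilon R/n^{\alpha}$, with probability at least $1-\varepsilon$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. Let $C=8$ if $p=1$, and $C=16/(p-1)$ otherwise. Set
$$W=Cn^\alpha,\qquad \ell=\frac{R}{2W},\qquad\gamma=\frac{\varepsilon\ell}{4},\qquad\sigma=\frac{R}{4n^{1/p}}.$$

*Smoothing.* Let $F(y)=\mathbb E\,h(y+\sigma Z)$, where $Z$ is a standard Gaussian vector. Then $F$ is smooth and Lipschitz. Since $\mathbb E\|Z\|^2\le n^{2/p}$, we have $|F-h|\le R/4$, and sampling estimates $F$ to any inverse-polynomial fraction of $R$. Gaussian integration by parts gives
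$$|\partial_u^2F(y)|=\sigma^{-1}\big|\mathbb E[\partial_uh(y+\sigma Z)\langle Z,u\rangle]\big|\le\frac{\|u\|\,\|u\|_2}{\sigma}\le\frac{\|u\|^2}{\sigma}.\tag{1}$$

*The surrogate.* Cut the first coordinate axis into half-open cells of length $\ell$, shifted by a uniformly random multiple of $\gamma$. In the cell with centre $t$, assign class 0 to the bottom slab of width $\gamma$ and class 1 to the top slab of width $\gamma$. Between them use $\mathrm{step}(\Gamma(y))$, where
$$\Gamma(y)=F(y)+W(y_1-t).$$
Inside the cell, the second term has absolute value at most $R/4$. The ball of radius $\gamma$ around $x$ meets a slab with probability $4\gamma/\ell=\varepsilon$. If $|h(x)|\ge R$, then on this ball $F$ has the sign of $h(x)$ and absolute value greater than $R/4$. This proves the margin claim.

*Reduction to one cell.* We describe the explainer for class 1; class 0 is symmetric. Fix $x$, and extend the function $\Gamma$ of its cell to $\mathbb R^n$ by the same formula. Let
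$$A=\{y:\ y_1\ge t-\ell/2+\gamma,\ \Gamma(y)\ge0\}.$$
Let $r_0\le\ell$ be the distance from $x$ to the union of all top slabs. In the open ball of radius $r_0$ around $x$, class 1 coincides with $A$. So it suffices to find an approximately nearest point of $A$. We return it if it lies in that ball, and return an approximately nearest slab point otherwise.

Write $y=x+(s,v)$ with $v\in\mathbb R^{n-1}$. Since $\partial_1\Gamma\ge W-1$, the equation $\Gamma=0$ has a unique solution $s=\beta(v)$. Implicit differentiation and (1) give
$$|\partial_u\beta|\le\frac{\|u\|}{W-1},\qquad|\partial_u^2\beta|\le\frac{4\|u\|^2}{\sigma(W-1)}.\tag{2}$$
Put $b(v)=\max\{0,\ t-\ell/2+\gamma-x_1,\ \beta(v)\}$. Since $A$ is closed under increasing $y_1$,
$$\mathrm{dist}(x,A)^p=\min_v\Psi(v),\qquad\text{where }\Psi(v)=b(v)^p+\|v\|^p.$$

We can estimate $b$ by sampling and bisection. If $b(0)\ge2\ell$, then (2) gives $b(v)\ge\ell$ whenever $\|v\|\le\ell$, so a slab point suffices. After estimating $b(0)$, we may therefore assume $b(0)\le3\ell$. Then $b\le4\ell$ on the ball $\|v\|\le\sigma$.

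The choice of $\alpha$ gives $(4\ell/\sigma)^{p-1}=(8/C)^{p-1}n^\alpha\le W/C$. Therefore
$$\theta:=\frac{p(4\ell)^{p-1}}{W-1}\le\frac4C\,\sigma^{p-1}.\tag{3}$$

*The minimum lies in $\|v\|\le\sigma$.* By (2), $b(0)^p-b(v)^p\le\theta\|v\|$. By (3), this is at most $\|v\|^p$ when $\|v\|\ge\sigma$, and then $\Psi(v)\ge\Psi(0)$. For $p=1$ the same holds for all $v$, so $v=0$ is optimal.

*For $p>1$, $\Psi$ is convex on this ball.* Restrict to a line with direction $u$, and read second derivatives in the sense of distributions. Taking a maximum with constants preserves the lower bound on the second derivative in (2). The map $s\mapsto s^p$ is convex and increasing, with slope at most $p(4\ell)^{p-1}$ on $[0,4\ell]$. Hence
$$\partial_u^2(b^p)\ge-\frac{4\theta}{\sigma}\|u\|^2\ge-(p-1)\sigma^{p-2}\|u\|^2.$$
On the other hand, Hölder's inequality gives
$$\partial_u^2\|v\|^p=p(p-1)\sum_i|v_i|^{p-2}u_i^2\ge p(p-1)\|v\|^{p-2}\|u\|^2\ge p(p-1)\sigma^{p-2}\|u\|^2.$$
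The sum is nonnegative.

A Lipschitz convex function on an $\ell_p$ ball can be minimized to inverse-polynomial precision in randomized polynomial time, from evaluations with sufficiently small inverse-polynomial error [12]. Apply this to $\Psi$, obtaining $v$. Take the point $x+(s,v)$, where $s$ is a slight overestimate of $b(v)$. It lies in $A$ and has the required distance. □

### Lower bound

The compiler above only evaluates $h$ and never sees data. We show that reading the program and training on data do not improve the exponent.

**Theorem 5.** *Suppose Assumption 1 holds, $1<p\le2$ and $0<\delta<\alpha$. For an infinite set of dimensions $n$, one can sample in polynomial time a Lipschitz score $h$ on $\mathbb R^n$, a number $R$, and a sampler for a distribution $\mathcal D$ supported on $\{x:|h(x)|=R\}$, with the following property.*

*Let a randomized polynomial-time compiler receive the program of $h$, the number $R$, and polynomially many samples from $\mathcal D$. If its surrogates have an explainer, then a fresh $x\sim\mathcal D$ is kept with margin $R/n^{\alpha-\delta}$ with probability at most $1/2+o(1)$. The probability is over the whole experiment.*

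A constant model already keeps half of these instances with any margin.

We construct a path between the two classes whose steps share a common direction. To an efficient observer who sees one point of the path, however, the next step appears to have mean zero. The score grows linearly along the path. An explainer forces the distance to a class to grow only as fast as it could along a martingale.

We first need the list-recovery property of Parvaresh–Vardy codes [13, 14], whose proof we recall.

**Lemma 2.** *Fix $m\ge2$. For large $\lambda$, let $q$ be the least power of two that is at least $\lambda^m$, and let $k=q^{m+1}$. There are $L=\Theta(q^m)$ and polynomial-time computable sets $T(r)\subseteq[k]$ of size $q$, for $r\in\{0,1\}^\lambda$, with the following property. Given $B\subseteq[k]$ with $|B|\le L$, one can list in polynomial time all $r$ with $|T(r)\cap B|\ge q/2$.*

*Proof.* View $r$ as a polynomial of degree less than $\lambda$ over $\mathbb F_q$. Fix an irreducible $E(Y)$ of degree $\lambda$. Put $D=\lfloor q/(4m\lambda)\rfloor$, $r_i=r^{D^i}\bmod E$, and
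$$T(r)=\{(y,r_0(y),\dots,r_{m-1}(y)):y\in\mathbb F_q\},\qquad L=qD^m/4-1.$$
Interpolate a nonzero $Q(Y,Z_0,\dots,Z_{m-1})$ vanishing on $B$, with degree less than $q/4$ in $Y$ and less than $D$ in each $Z_i$. Divide out all factors $E$, which has no root in $\mathbb F_q$.

If $|T(r)\cap B|\ge q/2$, then $Q(Y,r_0,\dots,r_{m-1})$ is zero, since its degree is less than $q/2$. So $r$ is a root of the nonzero polynomial $Q(Y,Z,Z^D,\dots,Z^{D^{m-1}})$ over the field $\mathbb F_q[Y]/(E)$. In characteristic two, its roots can be found in deterministic polynomial time. □

Fix an integer $m\ge4/\delta$, and set
$$J=\lfloor L/k^{1-1/p}\rfloor,\qquad R=J/14,\qquad n=k(\lambda+1)+1.$$
An instance is $(x_0,z)$, where $z$ has $k$ *slots*. Slot $i$ consists of a *position* $w_i\in\mathbb R$ and a *tag* $\tau_i\in\mathbb R^\lambda$. The score first clips all positions to $[-2^{\lambda+1},2^{\lambda+1}-1]$. We encode the integers in this range as $(\lambda+2)$-bit strings, viewed as elements of $\mathbb F=\mathbb F_{2^{4\lambda}}$.

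**Tracks.** A *track* is sampled as follows.

1. Draw uniform $r,g\in\{0,1\}^\lambda$ and $\rho\in\mathbb F$. Put $T=T(r)$ and $\xi=(-1)^{\langle g,r\rangle}$.
2. Draw $z^0$ with independent uniform integer coordinates in $[0,2^\lambda)$. Call its positions $a_i$.
3. For $0\le j<J$, put $z^{j+1}=z^j+u^j$. The step $u^j$ is zero outside $T$. In each slot of $T$, it adds $\xi$ to the position. To each tag coordinate of that slot it adds a fresh uniform bit times a fresh uniform sign.
4. Give an integer slot $(w,\tau)$ the *label* $G(\tau\bmod2)+\rho w\in\mathbb F$, as in Naor's commitment [15]. For $i\in T$, let $Y_i$ be the list of labels of $z_i^0,\dots,z_i^J$. For $i\notin T$, let $Y_i$ consist of the label of $z_i^0$ and $J$ uniform elements of $\mathbb F$. Sort each list.

An integer value of slot $i$ is *listed* if its label is in $Y_i$. The circuit $P$ of the track receives integer positions and tag parities, and reports which slots are listed. If at most $L/2$ slots are unlisted, it also outputs the *level*
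$$\mathrm{clip}_{[0,J]}\big(\xi\cdot\mathrm{med}_{i\in T}(w_i-a_i)\big),$$
where med is the $(q/2)$-th smallest value. Otherwise it outputs level 0.

**The score and the data.** For each integer $\iota\in[0,2^\lambda)$, generate a track using the value at $\iota$ of a puncturable pseudorandom function as its randomness. Obfuscate the circuit that takes $\iota$ and an input for $P$, and runs the corresponding $P$. This circuit is first padded to the largest size used in the proof of Lemma 4. The program of $h$ contains only this obfuscation and the parameters.

On input $(x_0,z)$, the program chooses $\iota$ with $2J\iota$ nearest to $x_0$. For that track it computes the following quantities.

- $\chi=\max(0,1-|x_0-2J\iota|/J)$.
- $c_i=\min(1,4d_i)$, where $d_i$ is the $\ell_\infty$ distance from $z_i$ to the listed values of slot $i$.
- $\omega=\max(0,1-\frac2L\sum_ic_i)$.
- The average level $\nu$ output by $P$ when tags are rounded to the nearest integer and every $w_i$ is replaced by $\lfloor w_i+\vartheta\rfloor$, for $\vartheta$ uniform in $[1/4,3/4]$.

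It outputs
$$h(x_0,z)=\tfrac17\,\chi\,\omega\,(\nu-J/2).$$
Write $x^j=(2J\iota,z^j)$. The distribution $\mathcal D$ draws a uniform $\iota$ and outputs $x^0$ or $x^J$ with equal probability.

**Lemma 3.** *The score $h$ is computable in polynomial time and is Lipschitz for every outcome of the sampling. Moreover, $h(x^0)=-R$ and $h(x^J)=R$.*

*Proof.* Only the nearest integer point can be at distance less than $1/4$ from $z_i$. So one call to $P$ determines all the $c_i$. As $\vartheta$ varies, the rounded vector takes at most $k+1$ values, so $\nu$ can be computed exactly.

If $c_i<1$, slot $i$ rounds to a listed value for every $\vartheta$. Thus, when $\omega>0$, fewer than $L/2$ rounded slots are unlisted. Order statistics commute with monotone rounding, so in this case
$$\nu=2\int_{1/4}^{3/4}\mathrm{clip}_{[0,J]}(\xi\lfloor\mu+\vartheta\rfloor)\,d\vartheta,\qquad\mu=\mathrm{med}_{i\in T}(w_i-a_i).$$
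The right-hand side is a 2-Lipschitz function of $z$, and we may substitute it for $\nu$ everywhere without changing $h$.

By Hölder's inequality, $\omega$ is $(8k^{1-1/p}/L)$-Lipschitz, and hence $(8/J)$-Lipschitz. Also, $\chi$ is $(1/J)$-Lipschitz and $|\nu-J/2|\le J/2$. For fixed $\iota$, the product is therefore Lipschitz with constant $2+4+\frac12<7$. It vanishes wherever $\iota$ changes, so the bound is global.

Finally, at $x^j$ we have $\chi=\omega=1$ and $\nu=j$. □

The next lemma says that the track looks like a martingale.

**Lemma 4.** *Let $0\le j<J$ and draw a uniform $\iota$. Suppose a randomized polynomial-size circuit receives the program of $h$, polynomially many independent samples from $\mathcal D$, and $x^j$. Suppose it outputs $V\in\mathbb Q^n$ with polynomially bounded entries. Then $|\mathbb E\langle V,x^{j+1}-x^j\rangle|$ is negligible in $\lambda$, uniformly in $j$.*

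*Proof.* The inner product is polynomially bounded and efficiently computable within the experiment. Each indistinguishable change below therefore alters its expectation negligibly. Security against circuits lets us fix the worst $j$ for each $\lambda$.

*Step 1: make the track random.* Except with negligible probability, no sample uses the index $\iota$, so the samples can be generated from a key punctured at $\iota$. Replace the obfuscated circuit by an equivalent one that contains the punctured key and has the circuit $P$ of track $\iota$ hardwired. This is indistinguishable by iO. Then replace the randomness of that track by uniform bits, using security at the punctured point.

*Step 2: remove $T$ and $\xi$ from the circuit.* The probability over $\rho$ that two integer slots with different positions have the same label is at most $2^{2\lambda}2^{\lambda+2}2^{-4\lambda}$. Each uniform element of a list is a label with probability at most $2^{2\lambda+2}2^{-4\lambda}$. So, except with negligible probability,
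$$\text{every listed value of every slot }i\notin T\text{ has position }a_i.\tag{4}$$

Let $f$ be an injective one-way function, and let $b_i$ be the positions of $z^j$. Define a circuit $P_j$ that contains only $j$, $b$, $f(r)$, $g$, $\rho$ and the lists. It reports listed slots as $P$ does, and outputs level 0 if more than $L/2$ are unlisted.

Otherwise it forms $B=\{i:w_i\ne b_i\}$. Under (4), $|B|\le L/2+q\le L$. It uses Lemma 2 to search for $r'$ with $|T(r')\cap B|\ge q/2$ and $f(r')=f(r)$.

- If it finds one, then $r'=r$. It recovers $T$, $\xi$ and $a_i=b_i-j\xi$ for $i\in T$, and computes the level as $P$ does.
- If it finds none, more than half the slots of $T$ satisfy $w_i-a_i=j\xi$. The median is then $j\xi$, and it correctly outputs $j$.

Under (4), the circuits $P_j$ and $P$ are equivalent. By iO we may hardwire $P_j$ in place of $P$. The observer's view now depends on the track only through $(f(r),g,\rho,(Y_i),z^j)$.

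*Step 3: the tag increments.* The signs of the tag increments in $u^j$ affect neither $z^j$ nor any parity or position. They are therefore independent of the view, of $T$, and of the bits that they multiply. Their contribution to the expectation is zero. It remains to bound
$$\mathbb E\Big[\xi\sum_{i\in T}V_{\mathrm{pos}(i)}\Big],\tag{5}$$
where $\mathrm{pos}(i)$ is the position coordinate of slot $i$.

*Step 4: the lists.* Given $r$, $g$ and all increments, $z^j$ is within statistical distance $nJ2^{-\lambda}$ of uniform on the integer points of $[0,2^\lambda)^{n-1}$. So we may draw $z^j$ uniformly and independently, and recover the other points of the track from the increments.

Given $r$, $g$ and $z^j$, the tag parities of $z_i^{j'}$, for $i\in T$ and $j'\ne j$, are independent uniform strings. They are used only as seeds of $G$. We may therefore replace their labels by uniform field elements. Every list now consists of the label of $z_i^j$ and $J$ uniform elements. Thus $(\rho,(Y_i),z^j)$ is independent of $(r,g)$.

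*Step 5: the direction.* Let $T(r)_e$ be the $e$-th element of $T(r)$. It has $O(\log\lambda)$ bits, so it can be guessed with inverse-polynomial probability. Hence $r\mapsto(f(r),T(r)_e)$ is one-way. By [9], $\xi$ is indistinguishable from an independent sign given $f(r)$, $T(r)_e$ and $g$. These values suffice to simulate $V_{\mathrm{pos}(T(r)_e)}$. Each of the $q$ terms of (5) is therefore negligible, uniformly in $e$. □

*Proof of Theorem 5.* Let $K=R/n^{\alpha-\delta}$, let $\mathcal N$ be the surrogate, and define
$$\Phi(x)=\min\{\mathrm{dist}(x,\mathcal N^{-1}(0)),K\}^p.$$
The derivative of $|t|^p$ is $(p-1)$-Hölder with constant $2p$. Integrating coordinatewise gives, for all vectors $v$ and $u$,
$$\|v+u\|^p\le\|v\|^p+\langle\nabla\|v\|^p,u\rangle+2\|u\|^p.\tag{6}$$

Run the explainer at $x^j$ for class 0, obtaining $y$. If $\|x^j-y\|\le K$, let $V$ be the gradient of $\|\cdot\|^p$ at $x^j-y$. Otherwise let $V=0$. Write $u=x^{j+1}-x^j$. If the explainer succeeds, then
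$$\Phi(x^{j+1})\le\Phi(x^j)+\langle V,u\rangle+2\|u\|^p+pK^{p-1}\eta R.\tag{7}$$
In the first case, this follows from $\Phi(x^{j+1})\le\|x^{j+1}-y\|^p$ and (6). In the second, $x^j$ is at distance at least $K-\eta R$ from class 0, while $\Phi\le K^p$ everywhere.

The entries of $V$ are at most $pK^{p-1}$ in absolute value. So Lemma 4 applies to the compiler followed by the explainer. Take $\eta$ and the numerical error in $V$ to be sufficiently small inverse polynomials. Failures and approximation errors then contribute $o(1)$ over all $J$ steps. Since $\|u\|^p\le q(\lambda+1)\le q^2$, summing the expectations of (7) gives
$$\mathbb E\Phi(x^J)-\mathbb E\Phi(x^0)\le2Jq^2+o(1).$$

Let $\pi_0$ and $\pi_1$ be the probabilities that $x^0$ and $x^J$ are kept with margin $K$. Then $\mathbb E\Phi(x^0)\le(1-\pi_0)K^p$ and $\mathbb E\Phi(x^J)\ge\pi_1K^p$. Thus
$$\pi_0+\pi_1-1\le\frac{2Jq^2+o(1)}{K^p}.$$
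Finally, $J=\Theta(q^{(m+1)/p-1})$ and $n\le q^{m+2}$, so
$$\frac{K}{(Jq^2)^{1/p}}\ge\frac{J^{1-1/p}}{14\,q^2\,n^{\alpha-\delta}}=\Omega\big(q^{(m+2)\delta-\alpha-3}\big)\longrightarrow\infty.$$
Hence $(\pi_0+\pi_1)/2\le1/2+o(1)$. □

## 6. Final Discussion

**Related work.** The closest works are [1, 2]. Artelt, Olsen and Tierney [3] survey later results and add inapproximability bounds. These concern explaining a given model from a fixed class. Lower bounds for approximate knowledge compilation [16] allow the model to change, but fix the target language. Theorem 5 allows any target representation.

Goldwasser et al. [4] use checksums to plant a nearby change of decision for every input, and Slack et al. [17] train models to manipulate counterfactual search. We use planting to make exact optimization tractable at every instance, and in Theorems 3 and 4 we do so while keeping a margin.

The Gaussian smoothing estimate (1) is standard [18]. Singla and Feizi [19] use bounded curvature to compute nearest adversarial examples under a condition on the instance. The slabs and the steep linear term in Theorem 4 make the problem convex at every instance.

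Kornowski and Shamir [20] prove an oracle lower bound for smoothing Lipschitz functions, using a staircase along a hidden direction. Our score borrows that shape, but must hide the direction from an observer who has the program and data. The proof uses the punctured-program method [8], and (6) is the usual link between uniform smoothness and martingale type [21]. Cryptography has also been used to study the computational cost of learning and attacking robust classifiers [22, 23]. In Theorem 5, a robust classifier and a certificate of its margin are both given.

**Limitations.** An explanation of the surrogate may exploit the planted structure and need not explain the original model. The class in Theorem 1 is defined by a promise on its hash function. Theorem 5 rules out efficient compilers, not the existence of a small surrogate built with secret information. Its scores are obfuscated programs, and its data have exponentially large feature values with polynomial-length encodings. We do not treat $p>2$, or semifactuals over bounded real domains.

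**Conclusions.** Over binary features, any network can be given tractable even-if and if-only explanations at almost no cost in accuracy. For a Lipschitz network, a constant fraction of the certified margin can be kept as well. So tractability of these queries, even together with accuracy and robustness, does not show that a decision process is transparent. In Euclidean space, under Assumption 1, efficient compilation has a worst-case price: a loss of $n^{1/4}$ in certified margin, with the exponent sharp.
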